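# Optimal Periodic Parameters of the USSOR Method for Linear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhang found the best constant relaxation parameters, within a restricted real range, of the unsymmetric successive overrelaxation (USSOR) method for rank deficient least squares problems. We solve this problem for complex parameters that repeat with an arbitrary period $p$. The preconditioner is assumed to be symmetric positive semi-definite and injective on the row space, and the nonzero preconditioned eigenvalues lie in a compact set $E\subset(0,\infty)$ with more than $p$ points. We determine the least worst-case convergence factor $\nu_p$ on $E$, characterize the parameters that attain it, and construct real optimal parameters from the Chebyshev polynomial of $E$ by a finite recursion. The factor $\nu_p$ is strictly below the stationary optimum unless $E$ contains the $p+1$ Chebyshev extreme points of its convex hull. With a suitable start and in exact arithmetic, the relative error of the residual is at most $(1+4k)\nu_p^k$ at every step $k$ divisible by $p$. On an explicit union of two intervals, period three attains a factor that the cyclical heavy ball method, with real step sizes and constant momentum in $(0,1)$, does not attain for any cycle length.

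*Mathematics Subject Classification.* Primary 65F10; Secondary 65F20, 41A50.

*Keywords.* Least squares problems, USSOR method, Periodic parameters, Optimal convergence factor, Rank deficient.

## 1. Introduction

Let $0\ne B\in\mathbb R^{m\times n}$ have any rank, let $q\in\mathbb R^m$, and consider the problem

$$\min_{y\in\mathbb R^n}\|q-By\|_2. \tag{1}$$

A vector $y$ solves (1) exactly when $y$ and its residual $x$ satisfy

$$\begin{pmatrix}I_m&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}q\\0\end{pmatrix}. \tag{2}$$

Overrelaxation for rank deficient problems goes back to Miller and Neumann [12]. The USSOR method, which has two parameters $\omega_1,\omega_2$ and a preconditioner $Q\approx B^TB$, was studied for saddle point and least squares problems in [7, 15, 19]. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme nonzero eigenvalues of $Q^\dagger B^TB$. Xu and Zhang [18] optimized the method over real $\omega_1,\omega_2<1$ and obtained the factor

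$$\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}. \tag{3}$$

This is also the optimal factor of the GSOR and GSSOR methods [2, 5] and of the second order Richardson, or heavy ball, method [8, 14]. If only the interval $[\mu_{\min},\mu_{\max}]$ is known, periodic parameters cannot improve it [17]. Any gain must therefore come from gaps in the spectrum.

Polynomial iterations for spectra in several intervals were designed by Lebedev [10] and by de Boor and Rice [4]. The Akhiezer iteration of Ballew and Trogdon [3] reaches the best asymptotic factor on such sets, with coefficients that are in general not periodic.

The work closest to ours is that of Goujaud, Scieur, Dieuleveut, Taylor and Pedregosa [9] on the heavy ball method with constant momentum and $p$-periodic step sizes. They identified the number $\nu_p(E)$ in (9) below as the target factor, and attained it for $p=2$ and two intervals of equal length. For general $p$ their result is conditional: the step sizes must solve a system of nonlinear equations [9, Proposition 4.9], for which neither solvability nor an efficient exact algorithm is established there.

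In this note the two USSOR parameters vary with period $p$, which leaves the cost of a step unchanged. Suppose that $Q$ is symmetric positive semi-definite and injective on the row space of $B$. Suppose also that the nonzero eigenvalues of $Q^\dagger B^TB$ lie in a compact set $E\subset(0,\infty)$ with more than $p$ points, which may be the set of these eigenvalues itself. We prove the following.

- The least worst-case factor on $E$ over all complex $p$-periodic parameters is $\nu_p(E)$, and two identities characterize the minimizers. The theorem of [18] is the case $p=1$.
- For every such $p$ and $E$, real optimal parameters exist and are given by an explicit recursion.
- For these parameters and a suitable start, $\|B(y_k-y^*)\|_2\le(1+4k)\nu_p(E)^k\|B(y_0-y^*)\|_2$ whenever $p$ divides $k$. Here $y^*$ solves (1), and arithmetic is exact. The constant does not depend on $p$, $E$ or the condition number.
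- On $E=[1,2]\cup[5,10]$, period three attains a factor that the method of [9] misses for every cycle length.

We use several classical tools. A polynomial with real band structure is the discriminant of a periodic Jacobi matrix [13], and the Chebyshev polynomials of real sets have this structure; see [6]. We also use the continued fraction of Stieltjes [16] and the conformal map of Marchenko and Ostrovskii [11]. The additional work lies in realizing the discriminant by USSOR parameters, in a form that admits the uniform error bound.

Section 2 describes the periodic method. Section 3 determines its optimal parameters. Section 4 works out an example and compares it with [9].

## 2. The periodic USSOR method

Write $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range. Throughout we assume that

$$Q\text{ is symmetric positive semi-definite and }\ \mathcal N(Q)\cap\mathcal R(B^T)=\{0\}. \tag{4}$$

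This is weaker than the hypothesis $\mathcal N(Q)\subseteq\mathcal N(B)$ of [18]. Under (4), the matrix $S=BQ^\dagger B^T$ has null space $\mathcal N(B^T)$ and is positive definite on $\mathcal R(B)$. Its eigenvalues on $\mathcal R(B)$ form the set $\Sigma$ of nonzero eigenvalues of $Q^\dagger B^TB$.

A *schedule of period $p$* is a $p$-periodic sequence $\omega=(\omega_{1,k},\omega_{2,k})_{k\in\mathbb Z}$ of pairs of complex numbers with $\omega_{2,k}\neq1$. Put

$$a_k=1-\omega_{1,k},\qquad b_k=1-\omega_{2,k},\qquad \tau_k=\frac1{b_k}-a_k,\qquad\beta_k=a_kb_{k-1}.$$

The periodic USSOR method is

$$\begin{aligned}
x_{k+1/2}&=a_kx_k+(1-a_k)(q-By_k),\\
y_{k+1}&=y_k+\tau_kQ^\dagger B^Tx_{k+1/2},\\
x_{k+1}&=b_kx_{k+1/2}+(1-b_k)(q-By_{k+1}).
\end{aligned} \tag{5}$$

For $p=1$, eliminating $x_{k+1/2}$ gives the iteration (11)–(12) of [18]. Each step needs one product with each of $B$, $B^T$ and $Q^\dagger$.

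Let $(x^*,y^*)$ solve (2), and set $e_k=B(y^*-y_k)$ and $d_k=x_k-x^*$. Then $q-By_k=x^*+e_k$ and $e_{k+1}=e_k-\tau_kSd_{k+1/2}$. Define

$$X(a)=\begin{pmatrix}1&0\\1-a&a\end{pmatrix},\qquad Y(\tau)=\begin{pmatrix}1&-\tau\mu\\0&1\end{pmatrix},\qquad\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.$$

Note that $X(a)X(b)=X(ab)$ and $X(a)\mathbf 1=\mathbf 1$.

Along an eigenvector of $S$ with eigenvalue $\mu\in\Sigma$, step $k$ multiplies the pair of components of $(e_k,d_k)$ by $X(b_k)Y(\tau_k)X(a_k)$. The first $p$ steps therefore multiply it by

$$G(\mu)=X(b_{p-1})\,W(\mu)\,X(b_{p-1})^{-1},\qquad W(\mu)=Y(\tau_{p-1})X(\beta_{p-1})\cdots Y(\tau_0)X(\beta_0). \tag{6}$$

Let

$$\delta=\det G=\prod_{k=0}^{p-1}a_kb_k,\qquad \Gamma(\mu)=\operatorname{tr}G(\mu).$$

The polynomial $\Gamma$ has degree at most $p$. Since $G(0)=X(\delta)$, we have $\Gamma(0)=1+\delta$. The component of $d_k$ in $\mathcal N(B^T)$ does not affect $y_k$, and a cycle multiplies it by $\delta$.

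For a compact set $E\subset(0,\infty)$, the *worst-case convergence factor per step* is

$$\nu(\omega,E)=\max\{|\lambda|^{1/p}:\ \lambda^2-\Gamma(\mu)\lambda+\delta=0,\ \mu\in E\}. \tag{7}$$

The method is *semi-convergent* if it converges to a solution of (2) from every start. The *pseudo-spectral radius* of a matrix is the largest modulus of its eigenvalues other than $1$.

**Lemma 2.1.** *The method (5) is semi-convergent if and only if $\nu(\omega,\Sigma)<1$. In that case $\nu(\omega,\Sigma)^p$ is the pseudo-spectral radius of the iteration matrix of one cycle.*

*Proof.* This matrix is the identity on $\{0\}\times\mathcal N(B)$. The map it induces on the quotient is $(e_0,d_0)\mapsto(e_p,d_p)$. The eigenvalues of that map are those of $G(\mu)$ for $\mu\in\Sigma$, and possibly $\delta$. Since $|\delta|\le\nu(\omega,\Sigma)^{2p}$, its spectral radius is below $1$ exactly when $\nu(\omega,\Sigma)<1$, and it then equals $\nu(\omega,\Sigma)^p$.

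In that case $e_k$ and $d_k$ decay geometrically. The increments $y_{k+1}-y_k=\tau_kQ^\dagger B^Td_{k+1/2}$ are then summable, so the iterates converge to a solution. Otherwise some initial error does not tend to zero. □

The null space condition in (4) cannot be weakened. If it fails, $S$ vanishes on a nonzero vector of $\mathcal R(B)$, and the corresponding component of $e_k$ never changes.

## 3. Optimal parameters of the periodic USSOR method

We begin with the result to be improved.

**Theorem 3.1.** ([18, Theorem 3.7]) *Let $p=1$ and $\mathcal N(Q)\subseteq\mathcal N(B)$. Among the semi-convergent real parameters with $\omega_1,\omega_2<1$, the least factor is (3). It is attained at*

$$\omega_1=1-\frac{(\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}})^2}{4\mu_{\max}\mu_{\min}},\qquad\omega_2=1-\frac{4\mu_{\max}\mu_{\min}}{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2}. \tag{8}$$

**Remark 3.2.** If $\Sigma$ has at most $p$ points, the optimal factor of period $p$ is zero. Take $\omega_{1,k}=1$ and let $b_k$ run through $\Sigma$. Then $e_{k+1}=(I-S/b_k)e_k$, so $e_p=0$.

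From now on, $E\subset(0,\infty)$ is compact and has more than $p$ points. Write $\|F\|_E=\max_E|F|$. The classical alternation theorem, applied to the monic polynomial of degree $p$ with least norm on $E$, gives a real polynomial

$$\Phi(\mu)=c(-\mu)^p+\cdots,\qquad c>0,$$

and points $t_0<\dots<t_p$ in $E$, such that $\|\Phi\|_E=1$ and $\Phi(t_j)=(-1)^j$. We call $\Phi$ the *normalized Chebyshev polynomial* of $E$. The symbols $T_N$ and $U_N$ denote the usual Chebyshev polynomials of the first and second kind.

The next lemma collects standard facts; compare [6, Section 3].

**Lemma 3.3.** *(i) There are numbers $0<l_1<r_1\le l_2<r_2\le\dots\le l_p<r_p$ with*

$$\{z\in\mathbb C:\Phi(z)\in[-1,1]\}=\bigcup_{j=1}^p[l_j,r_j]\supseteq E,\qquad\Phi^2-1=c^2\prod_{j=1}^p(l_j-\mu)(r_j-\mu).$$

*On the band $[l_j,r_j]$, $\Phi$ moves strictly monotonically from $(-1)^{j-1}$ to $(-1)^j$. Moreover $\Phi(0)>1$.*

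*(ii) Let $L_0,\dots,L_p$ be the Lagrange basis for $t_0,\dots,t_p$. Then $(-1)^jL_j(0)>0$ and $\Phi(0)=\sum_j|L_j(0)|$. If $F$ is real, $\deg F\le p$ and $\|F\|_E\le1$, then $F(0)\le\Phi(0)$, with equality only for $F=\Phi$.*

*Proof.* For $-1<s<1$, the equation $\Phi=s$ has a root $\xi_j(s)$ in each interval $(t_{j-1},t_j)$. These $p$ roots are all the roots, and they are simple. So $\xi_j$ maps $(-1,1)$ monotonically onto an interval $(l_j,r_j)$, and the values $\Phi(t_{j-1})$ and $\Phi(t_j)$ fix the direction. Letting $s\to\pm1$ in $\Phi-s=c\prod_j(\xi_j(s)-\mu)$ completes (i).

The sign of $L_j(0)=\prod_{i\ne j}t_i/(t_i-t_j)$ is $(-1)^j$. Part (ii) now follows from $F(0)=\sum_jL_j(0)F(t_j)$. □

By (ii), $\Phi$ is the only polynomial of degree at most $p$ with the stated norm and alternation. Define

$$\eta=\Phi(0)-\sqrt{\Phi(0)^2-1}\in(0,1),\qquad\nu_p(E)=\eta^{1/p}, \tag{9}$$

so that $\eta+\eta^{-1}=2\Phi(0)$.

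The first step is a lower bound that allows complex coefficients.

**Lemma 3.4.** *Let $\delta\in\mathbb C$, and let $\Gamma$ be a complex polynomial of degree at most $p$ with $\Gamma(0)=1+\delta$. The roots of $\lambda^2-\Gamma(\mu)\lambda+\delta$ have modulus at most $\eta$ for all $\mu\in E$ if and only if*

$$\delta=\eta^2\quad\text{and}\quad\Gamma=2\eta\Phi. \tag{10}$$

*In that case all these roots have modulus exactly $\eta$.*

*Proof.* If (10) holds and $\Phi(\mu)=\cos\phi$, the roots are $\eta e^{\pm i\phi}$.

For the converse we use a known description of the symmetrized bidisc [1]: if $|\lambda_1|,|\lambda_2|\le1$ and $\gamma=\lambda_1\lambda_2$, then

$$\lambda_1+\lambda_2=\zeta+\gamma\bar\zeta\quad\text{for some }|\zeta|\le1.$$

To see this when $|\gamma|=1$, take $\zeta=\lambda_1$. When $|\gamma|<1$, take

$$\zeta=\frac{\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2)}{1-|\gamma|^2},\qquad\text{for which}\quad|\zeta|\le\frac{|\lambda_1|+|\lambda_2|}{1+|\lambda_1\lambda_2|}\le1.$$

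Now suppose that all roots have modulus at most $\eta$, and put $\gamma=\delta/\eta^2$. Then $|\gamma|\le1$, and $\Gamma(t_j)=\eta(\zeta_j+\gamma\bar\zeta_j)$ with $|\zeta_j|\le1$. Let $z=\eta\sum_jL_j(0)\zeta_j$. By Lemma 3.3(ii),

$$|z|\le\eta\Phi(0)=\tfrac12(1+\eta^2). \tag{11}$$

Interpolation gives $1+\gamma\eta^2=\Gamma(0)=z+\gamma\bar z$, that is,

$$1-z=\gamma(\bar z-\eta^2).$$

Hence $|1-z|\le|z-\eta^2|$, which means $\operatorname{Re}z\ge(1+\eta^2)/2$. With (11) this forces $z=(1+\eta^2)/2$. Consequently $\gamma=1$ and $\zeta_j=(-1)^j$ for every $j$. Thus $\Gamma$ and $2\eta\Phi$ agree at $p+1$ points, and (10) follows. □

To realize (10) we need a form of Stieltjes' continued fraction algorithm [16]. Call real polynomials $(R,D)$ a *positive pair of degree $k\ge1$* if $\deg R=k$, $R(0)=D(0)=1$, and

$$\frac{D(\mu)}{R(\mu)}=\sum_{j=1}^k\frac{w_j}{\xi_j-\mu}\quad\text{with }0<\xi_1<\dots<\xi_k\text{ and all }w_j>0.$$

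Write $\operatorname{lc}$ for the leading coefficient.

**Lemma 3.5.** *Let $(R_p,D_p)$ be a positive pair of degree $p$. For $k=p-1,\dots,0$ put*

$$\tau_k=-\frac{\operatorname{lc}R_{k+1}}{\operatorname{lc}D_{k+1}},\qquad R_k=R_{k+1}+\tau_k\mu D_{k+1}, \tag{12}$$

*and, if $k\ge1$,*

$$\beta_k=1-\frac{\operatorname{lc}D_{k+1}}{\operatorname{lc}R_k},\qquad D_k=\frac{D_{k+1}-(1-\beta_k)R_k}{\beta_k}. \tag{13}$$

*Then $\tau_0,\dots,\tau_{p-1}>0$, $\ \beta_1,\dots,\beta_{p-1}\in(0,1)$, and*

$$(R_p,D_p)^T=Y(\tau_{p-1})X(\beta_{p-1})\cdots X(\beta_1)Y(\tau_0)\mathbf 1.$$

*Proof.* A positive pair of degree one is $(1-\tau_0\mu,1)$ with $\tau_0>0$, and this is $Y(\tau_0)\mathbf 1$.

Let $k\ge1$, and let $(R_{k+1},D_{k+1})$ be a positive pair of degree $k+1$ with data $w_j,\xi_j$. Then $\tau_k=1/\sum_jw_j>0$, and

$$\frac{R_k}{R_{k+1}}=\tau_kf,\qquad f(\mu)=\sum_j\frac{w_j\xi_j}{\xi_j-\mu}.$$

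The function $f$ increases strictly between its poles. So $R_k$ has degree $k$, with a simple zero $\xi_i'$ in each interval $(\xi_i,\xi_{i+1})$.

Comparing leading terms gives $1-\beta_k=(\sum_jw_j)^2/\sum_jw_j\xi_j$. Since $\sum_jw_j/\xi_j=1$ and the $\xi_j$ are distinct, the Cauchy–Schwarz inequality shows that $0<\beta_k<1$.

By construction, $\deg D_k<k$ and $R_k(0)=D_k(0)=1$. At $\xi_i'$ we have $D_{k+1}=-R_{k+1}/(\tau_k\xi_i')$, and therefore

$$-\frac{D_k(\xi_i')}{R_k'(\xi_i')}=\frac1{\beta_k\tau_k^2\,\xi_i'f'(\xi_i')}>0.$$

Thus $(R_k,D_k)$ is a positive pair of degree $k$. Finally, (12) and (13) say that $(R_{k+1},D_{k+1})^T=Y(\tau_k)X(\beta_k)(R_k,D_k)^T$. Induction completes the proof. □

We apply the algorithm to a pair built from the band endpoints. Put

$$\varepsilon=\prod_{j=1}^p\sqrt{\frac{l_j}{r_j}}\in(0,1),\qquad s_r(\mu)=\varepsilon c\prod_{j=1}^p(r_j-\mu),\qquad s_l(\mu)=\frac c\varepsilon\prod_{j=1}^p(l_j-\mu). \tag{14}$$

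Then $s_rs_l=\Phi^2-1$ and $s_r(0)=s_l(0)=\sqrt{\Phi(0)^2-1}$. Define

$$R_p=\eta\Big(\Phi+\frac{s_r+s_l}2\Big),\qquad D_p=\eta\Big(\Phi+\frac{s_r-\varepsilon s_l}{1-\varepsilon}\Big), \tag{15}$$

and

$$K=\begin{pmatrix}\Phi&s_r\\s_l&\Phi\end{pmatrix},\qquad P=\begin{pmatrix}\frac12&\frac12\\[2pt]\frac1{1-\varepsilon}&\frac{-\varepsilon}{1-\varepsilon}\end{pmatrix}.$$

**Lemma 3.6.** *The pair (15) is a positive pair of degree $p$. Compute $\tau_k,\beta_k$ by (12)–(13), and put $\beta_0=\eta^2/(\beta_1\cdots\beta_{p-1})$. Then the matrix $W$ in (6) satisfies*

$$W=\eta PKP^{-1}. \tag{16}$$

*Proof.* We have $R_p(0)=D_p(0)=1$, and the terms of degree $p$ in $D_p$ cancel. On $[l_j,r_j]$,

$$(-1)^{j-1}s_r\ge0\quad\text{and}\quad(-1)^js_l\ge0,$$

with strict inequalities in the interior. Since $s_l(l_j)=s_r(r_j)=0$, it follows that

$$(-1)^{j-1}R_p(l_j)\ge\eta,\qquad(-1)^jR_p(r_j)\ge\eta.$$

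So $R_p$ has a zero $\xi_j$ in each $(l_j,r_j)$. These are all its zeros, they are simple, and $R_p'(\xi_j)$ has sign $(-1)^j$. Moreover,

$$D_p-R_p=\frac{\eta(1+\varepsilon)}{2(1-\varepsilon)}(s_r-s_l),$$

so $D_p(\xi_j)$ has sign $(-1)^{j-1}$. Hence $w_j=-D_p(\xi_j)/R_p'(\xi_j)>0$, and the pair is positive.

Let $\widehat W=\eta PKP^{-1}$ and $\mathbf u=(0,1)^T$. The matrices $W$ and $\widehat W$ have entries of degree at most $p$, and both have determinant $\eta^2$. Since $P\mathbf 1=\mathbf 1$, Lemma 3.5 gives

$$\widehat W\mathbf 1=(R_p,D_p)^T=W\mathbf 1.$$

The matrix $K(0)$ has eigenvectors $\mathbf 1$ and $(1,-1)^T$, with eigenvalues $\eta^{-1}$ and $\eta$. As $P(1,-1)^T$ is a multiple of $\mathbf u$, we get $\widehat W(0)=X(\eta^2)=W(0)$.

Now $Z=W^{-1}\widehat W$ is a polynomial matrix with $Z\mathbf 1=\mathbf 1$ and $\det Z=1$. Therefore $Z\mathbf u=\mathbf u+z\mathbf 1$ for some polynomial $z$, and

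$$\widehat W\mathbf u-W\mathbf u=z\,(R_p,D_p)^T.$$

The first entry on the left has degree at most $p=\deg R_p$, so $z$ is constant. Evaluating at $\mu=0$ gives $z=0$. Hence $W=\widehat W$. □

The next estimate makes the error bound independent of the shape of $E$.

**Lemma 3.7.** *On every band, $|s_r|\le4p\varepsilon$.*

*Proof.* We first recall the Marchenko–Ostrovskii map [11]. On the upper half-plane $\mathbb C_+$, the polynomial $\Phi$ omits $[-1,1]$. So $u+u^{-1}=2\Phi(z)$ has an analytic solution with $0<|u|<1$. Writing $u=e^{i\psi}$, we obtain an analytic function $\psi$ on $\mathbb C_+$ with

$$\cos\psi=\Phi,\qquad\operatorname{Im}\psi>0.$$

The derivative has modulus $|\Phi'|/|1-\Phi^2|^{1/2}$, so it has at worst inverse square root singularities. Thus $\psi$ extends continuously to $\mathbb R$, and analytically across the interior of each band.

Inside a band, $\psi$ is real, and it is increasing because $\operatorname{Im}\psi>0$ on $\mathbb C_+$. Off the bands, $\operatorname{Re}\psi\in\pi\mathbb Z$ is locally constant. Normalize $\psi(l_1)=0$. Then $\operatorname{Re}\psi$ is nondecreasing on $\mathbb R$, and $\psi$ maps $[l_j,r_j]$ onto $[(j-1)\pi,j\pi]$.

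Fix a point $t$ of a band, and consider the bounded harmonic function

$$h(z)=\arg(\psi(z)-\psi(t))-\tfrac12\arg(z-t),\qquad z\in\mathbb C_+,$$

with both arguments in $(0,\pi)$. It extends continuously to all but finitely many real points. To the left of $t$ the first argument is at least $\pi/2$, and to the right of $t$ the second is zero. So the boundary values are nonnegative, and the maximum principle for bounded harmonic functions gives $h\ge0$.

At an interior band point $x>t$ we have $h(x)=0$. The normal derivative there is therefore nonnegative:

$$\frac{\psi'(x)}{\psi(x)-\psi(t)}\ge\frac1{2(x-t)}.$$

Consequently,

$$x\mapsto\frac{(\psi(x)-\psi(t))^2}{x-t}\quad\text{is nondecreasing on each band, for }x>t. \tag{17}$$

Let $\mu\in(l_j,r_j)$ and $\phi=\psi(\mu)-(j-1)\pi\in(0,\pi)$. Applying (17) with $t=\mu$ to the bands $i>j$ gives a telescoping product:

$$\prod_{i>j}\frac{r_i-\mu}{l_i-\mu}\le\prod_{i>j}\Big(\frac{i\pi-\psi(\mu)}{(i-1)\pi-\psi(\mu)}\Big)^2\le\Big(\frac{p\pi}{\pi-\phi}\Big)^2.$$

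Applying (17) with $t=l_j$ to the band $j$ gives

$$\frac{r_j-\mu}{\mu-l_j}\le\frac{r_j-l_j}{\mu-l_j}\le\frac{\pi^2}{\phi^2}.$$

For $i<j$ we have $|r_i-\mu|<|l_i-\mu|$. Combining the three estimates,

$$\frac{s_r(\mu)^2}{\varepsilon^2}=(1-\Phi(\mu)^2)\prod_{i=1}^p\frac{|r_i-\mu|}{|l_i-\mu|}\le p^2\Big(\frac{\pi^2\sin\phi}{\phi(\pi-\phi)}\Big)^2\le16p^2.$$

The last step uses $\cos s\le1-4s^2/\pi^2$ for $|s|\le\pi/2$, which follows from the product formula for the cosine. The endpoints of the bands are covered by continuity. □

We can now prove the main result.

**Theorem 3.8.** *Let $Q$ satisfy (4), let $p\ge1$, and let $E\subset(0,\infty)$ be a compact set with more than $p$ points.*

*(i) Every complex schedule $\omega$ of period $p$ satisfies $\nu(\omega,E)\ge\nu_p(E)$. Equality holds if and only if*

$$\prod_{k=0}^{p-1}(1-\omega_{1,k})(1-\omega_{2,k})=\nu_p(E)^{2p}\quad\text{and}\quad\Gamma=2\nu_p(E)^p\,\Phi.$$

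*(ii) Extend the numbers $\tau_k,\beta_k$ of Lemma 3.6 periodically, and let $(v_k)$ be the $p$-periodic solution of $v_k=\tau_k+\beta_kv_{k-1}$. Then*

$$\omega^*_{1,k}=1-\beta_kv_{k-1},\qquad\omega^*_{2,k}=1-\frac1{v_k} \tag{18}$$

*are real and less than $1$, and $\nu(\omega^*,E)=\nu_p(E)$.*

*(iii) If $\Sigma\subseteq E$, the method (5) with the schedule $\omega^*$ is semi-convergent with factor $\nu_p(E)$. If, in addition, $y_0$ is arbitrary and*

$$x_0=\theta(q-By_0),\qquad\theta=1-\frac{1+\varepsilon}{(1-\varepsilon)v_{p-1}},$$

*then for every multiple $k$ of $p$,*

$$\|B(y_k-y^*)\|_2\le(1+4\varepsilon k)\,\nu_p(E)^k\,\|B(y_0-y^*)\|_2, \tag{19}$$

*where $\varepsilon\in(0,1)$ is given by (14).*

*In particular, if $\Sigma$ has more than $p$ points, $\nu_p(\Sigma)$ is the least convergence factor of all schedules of period $p$ for the given $B$ and $Q$.*

*Proof.* Part (i) is Lemma 3.4 applied to (7).

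(ii) Since $\beta_0\cdots\beta_{p-1}=\eta^2<1$, the recurrence has exactly one periodic solution, namely

$$v_k=\frac{\tau_k+\beta_k\tau_{k-1}+\dots+\beta_k\cdots\beta_{k-p+2}\,\tau_{k-p+1}}{1-\eta^2}>0.$$

The schedule (18) has $a_k=\beta_kv_{k-1}>0$ and $b_k=1/v_k>0$. Hence $a_kb_{k-1}=\beta_k$ and $1/b_k-a_k=\tau_k$, so its matrix $W$ is the one in Lemma 3.6. By (16), $\delta=\eta^2$ and $\Gamma=2\eta\Phi$. Now apply (i).

(iii) By Lemma 3.4, the eigenvalues of $G(\mu)$ have modulus $\eta$ for every $\mu\in E$. The first assertion follows from Lemma 2.1.

For the given start, $d_0=\theta e_0+(\theta-1)x^*$, and $x^*\in\mathcal N(B^T)$ does not affect $y_k$. Along each eigenvector of $S$ in $\mathcal R(B)$, the initial pair is thus the component of $e_0$ times

$$(1,\theta)^T=X(b_{p-1})\,P\,(0,2)^T.$$

By (6) and (16),

$$G^N(1,\theta)^T=\eta^NX(b_{p-1})\,P\,K^N(0,2)^T.$$

Since $\det K=1$ and $\operatorname{tr}K=2\Phi$, the Cayley–Hamilton theorem gives

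$$K^N=T_N(\Phi)I+U_{N-1}(\Phi)(K-\Phi I).$$

The first row of $X(b_{p-1})P$ is $(\frac12,\frac12)$. Therefore

$$e_{Np}=\eta^NF_N(S)e_0,\qquad F_N=T_N(\Phi)+s_r\,U_{N-1}(\Phi). \tag{20}$$

On $E$ we have $|T_N(\Phi)|\le1$ and $|U_{N-1}(\Phi)|\le N$. Lemma 3.7 then gives $\|F_N\|_E\le1+4\varepsilon pN$. As $S$ is symmetric and $e_0\in\mathcal R(B)$, this proves (19). □

**Corollary 3.9.** *Let (4) hold and $\mu_{\min}<\mu_{\max}$. Then (8) is the unique minimizer of the stationary convergence factor over all $\omega_1,\omega_2\in\mathbb C$ with $\omega_2\ne1$.*

*Proof.* For $p=1$ and $E=\Sigma$,

$$\Phi=\frac{\mu_{\max}+\mu_{\min}-2\mu}{\mu_{\max}-\mu_{\min}},\qquad\Gamma=1+\delta-\frac{(1-\delta)^2}{1-\omega_2}\,\mu,$$

and $\eta$ equals (3). So (10) is equivalent to the two equations

$$(1-\omega_1)(1-\omega_2)=\eta^2,\qquad1-\omega_2=\frac{(1-\eta^2)^2(\mu_{\max}-\mu_{\min})}{4\eta}.$$

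Their only solution is (8). □

This removes the restriction $\omega_1<1$ imposed in [18, Remark 3.3]. For real parameters it can also be deduced from the classical theory of second order methods [8, 14]. The gain in speed comes from $p\ge2$.

**Corollary 3.10.** *Let $E$ be as in Theorem 3.8, with $l=\min E$ and $r=\max E$.*

*(i) We have $\nu_p(E)\le\nu_1(E)=(\sqrt r-\sqrt l)/(\sqrt r+\sqrt l)$. The inequality is strict unless $E$ contains all the points*

$$\frac{r+l}2-\frac{r-l}2\cos\frac{j\pi}p,\qquad0\le j\le p.$$

*(ii) If $r'>l$ and exactly $j<p$ points of $E$ exceed $r'$, then, however large these points are,*

$$\nu_p(E)\le\Big(\frac{\sqrt{r'}-\sqrt l}{\sqrt{r'}+\sqrt l}\Big)^{1-j/p}.$$

*(iii) Suppose that $E$ has positive logarithmic capacity, and let $g_E$ be the Green function of its complement with pole at infinity. Then $\nu_p(E)\to e^{-g_E(0)}$ as $p\to\infty$. This limit is the least worst-case asymptotic factor of all polynomial iterations on $E$.*

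*Proof.* (i) Apply Lemma 3.3(ii) to $F=T_p\big((r+l-2\mu)/(r-l)\big)$, for which $2F(0)=\nu_1(E)^p+\nu_1(E)^{-p}$. Equality forces $F=\Phi$. Then $E$ contains $p+1$ points where $|F|=1$, and the listed points are the only candidates.

(ii) Apply the same lemma to

$$F=T_{p-j}\Big(\frac{r'+l-2\mu}{r'-l}\Big)\prod_{i=1}^j\Big(1-\frac\mu{\mu_i}\Big),$$

where $\mu_1,\dots,\mu_j$ are the points of $E$ above $r'$.

(iii) By Lemma 3.3(ii), $1/\Phi(0)$ is the least norm on $E$ of a polynomial of degree at most $p$ with value $1$ at zero. The $p$-th root of this least norm tends to $e^{-g_E(0)}$ [6, Theorem 2.4(a)]. Since $\Phi(0)\le\nu_p(E)^{-p}\le2\Phi(0)$, both claims follow. □

For instance, let $E=[1,2]\cup\{L\}$ with $L>2$. The factor (3) tends to $1$ as $L\to\infty$, whereas $\nu_p(E)\le(3-2\sqrt2)^{1-1/p}$ for every $L$ and every $p\ge2$.

**Remark 3.11.** Once $\Phi$ and the band endpoints are known, (12)–(15) and (18) take $O(p^2)$ arithmetic operations and two square roots. Finding $\Phi$ itself is a standard minimax problem, and the endpoints are the roots of $\Phi^2-1$.

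The constant $4$ in (19) is within a factor two of the best possible for this schedule and start. Indeed, for $E=[l,r]$ one has $s_r=\varepsilon(1+\xi)U_{p-1}(\xi)$ with $\xi=(r+l-2\mu)/(r-l)$. So (20) gives $F_N(l)=1+2\varepsilon pN$.

The bound (19) concerns the ends of cycles in exact arithmetic. We make no claim about the size of the iterates inside a cycle or about rounding errors.

## 4. A numerical example

The parameters in this section are exact and can be checked by hand.

**Example 4.1.** Let $E=[1,2]\cup[5,10]$ and $p=3$. The polynomial

$$\Phi(\mu)=1-\frac{(\mu-1)(\mu-8)^2}{18}$$

alternates at $1,2,8,10$, and its bands are $[1,2]$, $[5,8]$ and $[8,10]$. Thus $\Phi(0)=41/9$, $\eta=1/9$ and $\varepsilon=1/2$. Formula (15) gives

$$R_3=1-\mu+\tfrac29\mu^2-\tfrac1{72}\mu^3,\qquad D_3=1-\tfrac59\mu+\tfrac1{18}\mu^2.$$

The recursion (12)–(13) produces $R_2=1-\frac34\mu+\frac1{12}\mu^2$, $D_2=1-\frac16\mu$ and $R_1=1-\frac14\mu$. The resulting parameters are listed in Table 1, and $\theta=-17/3$.

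*Table 1: Optimal parameters of period three for Example 4.1*

| $k$ | $\tau_k$ | $\beta_k$ | $v_k$ | $\omega^*_{1,k}$ | $\omega^*_{2,k}$ |
|---|---|---|---|---|---|
| 0 | $1/4$ | $1/9$ | $3/10$ | $19/20$ | $-7/3$ |
| 1 | $1/2$ | $1/3$ | $3/5$ | $9/10$ | $-2/3$ |
| 2 | $1/4$ | $1/3$ | $9/20$ | $4/5$ | $-11/9$ |

The convergence factor is $\nu_3(E)=9^{-1/3}\approx0.4807$, while Theorem 3.1 gives $\nu_1(E)\approx0.5195$.

For each $N$, the polynomial $T_N(\Phi)$ alternates at $3N+1$ points of $E$. It is therefore the normalized Chebyshev polynomial of degree $3N$, and $\nu_{3N}(E)=9^{-1/3}$. By Corollary 3.10(iii), no polynomial iteration has a smaller worst-case asymptotic factor on $E$ than the schedule in Table 1.

We compare this with the cyclical heavy ball method of [9], which for (1) reads

$$y_{k+1}=y_k+h_kQ^\dagger B^T(q-By_k)+\alpha(y_k-y_{k-1}). \tag{21}$$

Its worst-case factor is defined as in (7), from the trace and determinant of the product over one cycle of the matrices

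$$\begin{pmatrix}1+\alpha-h_k\mu&-\alpha\\1&0\end{pmatrix}.$$

**Proposition 4.2.** *On $E=[1,2]\cup[5,10]$, the method (21) has worst-case factor strictly greater than $9^{-1/3}$ for every $\alpha\in(0,1)$ and every periodic real sequence $(h_k)$.*

*Proof.* Suppose that the factor is at most $\nu=9^{-1/3}$. By repeating the cycle, we may take the period to be $p=3N$. The product over a cycle has determinant $\alpha^p$, and its trace at $\mu=0$ is $1+\alpha^p$. By Lemma 3.4, $\alpha=\nu^2$ and the trace equals $2\nu^pT_N(\Phi)$. With $\chi=\nu+\nu^{-1}>2$ and $g_k=h_k/\nu$, this says

$$\operatorname{tr}\prod_{k=p-1}^{0}\begin{pmatrix}\chi-g_k\mu&-1\\1&0\end{pmatrix}=2T_N(\Phi(\mu)).$$

Let $C=\operatorname{diag}(g_0,\dots,g_{p-1})$. Let $A_\pm$ be the symmetric $p\times p$ matrix with $\chi$ on the diagonal, $-1$ next to the diagonal, $\mp1$ in the two off-diagonal corners, and zeros elsewhere. The standard determinant formula for periodic tridiagonal matrices (see [13]) gives

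$$\det(A_\pm-\mu C)=2T_N(\Phi(\mu))\mp2.$$

The matrices $A_\pm$ are positive definite, and all $p$ zeros of each determinant are positive. Hence $C$ is positive definite. The $i$-th eigenvalues of the two matrices $J_\pm=C^{-1/2}A_\pm C^{-1/2}$ are then the two endpoints of the $i$-th band $[l_i,r_i]$ of $T_N(\Phi)$.

Delete row and column $k$ from $J_\pm$. The two submatrices are similar through a diagonal matrix of signs. By Cauchy interlacing for both signs, their $i$-th eigenvalue lies in $[r_i,l_{i+1}]$.

The bands fill $E$, so $p-2$ of these intervals are single points. Let $s$ be the sum and $\Pi$ the product of those points. The remaining interval is $[2,5]$; call the eigenvalue in it $\gamma_k$.

The trace of $J_\pm$ is $s+(1+2+5+10)/2=s+9$, and the trace of the submatrix is $s+\gamma_k$. Therefore

$$\frac\chi{g_k}=9-\gamma_k. \tag{22}$$

Next we compare determinants. We have

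$$\det J_+\det J_-=100\,\Pi^2,\qquad\det A_+\det A_-=(\chi^2-4)\,U_{p-1}(\chi/2)^2.$$

The corresponding submatrix of $A_\pm$ has determinant $U_{p-1}(\chi/2)$. Hence

$$\gamma_k\Pi=\frac{g_k\,U_{p-1}(\chi/2)}{\det C}=\frac{10\,g_k\Pi}{\sqrt{\chi^2-4}}. \tag{23}$$

Combining (22) and (23), and using $\nu<1/2$, we obtain

$$\gamma_k(9-\gamma_k)=10\,\frac{1+\nu^2}{1-\nu^2}<\frac{50}3.$$

The function $\gamma(9-\gamma)$ is at least $20$ on $[4,5]$ and is strictly increasing on $[2,4]$. So $\gamma_k$ does not depend on $k$, and by (22) neither does $g_k$.

It follows that $T_N(\Phi(\mu))=T_p((\chi-g_0\mu)/2)$. The real set on which the right side has modulus at most $1$ is an interval, while for the left side this set is $E$. This is a contradiction. □

Thus, on this set, the optimality equations of [9, Proposition 4.9] have no real solution for any cycle length divisible by three. The USSOR method avoids the obstruction because its two relaxation parameters let the momentum vary along with the step size.
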